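# Fundamental Limits on the $\mathcal H_\infty$ Robustness of Leader-Follower Integrator Networks with Time Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the smallest disturbance gain that any distributed protocol can achieve in a leader-follower network. The graph is connected and undirected, the followers are single integrators with noise-free relative measurements, and each link has a known delay $\tau$. Protocols may be designed with knowledge of the graph, and control effort is not penalized. If measurements may be relayed, the optimal gain over all causal protocols lies between $\tau\rho/\pi$ and $4\tau\rho$. Here $\rho$ is the smallest radius at which the neighborhood of every set of followers either contains a leader or is at least four times as large as the set. Linear time-invariant protocols without relaying come within a factor $O(\log^3 n)$ of this limit on every graph with $n$ nodes, and must lose a factor $\Omega((\log n/\log\log n)^2)$ on a star. We also characterize the best nonnegative static weights under a natural bound on their size. On random regular graphs of fixed degree with one leader, the optimal gain is $\Theta(\tau n)$ for symmetric weights, $\Theta(\tau\sqrt n)$ for such directed weights, and $\Theta(\tau\log n)$ over all protocols.

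## I. Introduction

In a leader-follower network, a few agents hold a reference value and the others track it by comparing their states with those of their neighbors. Strong feedback suppresses disturbances, but communication delay limits how strong the feedback can be. Pirani, Moradi Shahrivar, Fidan and Sundaram [1] quantified both effects for the standard consensus protocol. Its $\mathcal H_\infty$ norm without delay is the inverse of the smallest eigenvalue of the grounded Laplacian, and its delay threshold is set by the largest eigenvalue (see also [2]). They observed that the two objectives conflict. This raises the question of how much of the conflict is due to the network and how much to the protocol.

Existing graph-theoretic limits mostly concern particular topologies or controller structures. Limits on $\mathcal H_2$ performance in lattices are known for static feedback [3] and for feedback with one additional local state [4]. Jensen and Bamieh [5] ask whether controllers of higher order can overcome them. For vehicle strings, there are lower bounds on disturbance amplification [6], [7], and asymmetric gains are known to improve the stability margin [8]. Static multi-hop feedback and its cost in latency are studied in [9], [10]. When measurements are relayed, the design of linear controllers is convex [11], and Matni [12] gives a numerical approach to the $\mathcal H_\infty$ problem. To our knowledge, the optimal value has not been expressed in terms of the graph.

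We give such an expression, up to a factor $4\pi$, for every graph and every leader set. The lower bound covers nonlinear and time-varying protocols with unlimited messages. We then return to the information structure of [1], in which a follower sees only its own delayed relative measurements. There we construct linear time-invariant (LTI) filters that attain the limit up to a polylogarithmic factor on every graph. Thus, for $\mathcal H_\infty$ performance under delay, high-order local feedback can reduce a gain of order $n$ to a polylogarithmic one.

Sections II and III give the notation and the problem. Section IV introduces two graph parameters, which Section V uses to characterize general and static protocols. Section VI treats LTI protocols without relaying. Section VII applies the results to random graphs, and Section VIII concludes.

## II. Notation

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph on $n$ nodes, partitioned into nonempty sets of leaders $\mathcal S$ and followers $\mathcal F$. The neighbors of node $i$ form the set $\mathcal N_i$, and $B_r(X)$ is the set of nodes within distance $r$ of $X$. We write
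$$\mathcal F_r=\{i:\operatorname{dist}(i,\mathcal S)>r\},\qquad R=\max_i\operatorname{dist}(i,\mathcal S).$$
Vectors indexed by $\mathcal F$ are extended by zero on $\mathcal S$.

Given weights $k_{ij}\ge0$ for $i\in\mathcal F$ and $j\in\mathcal N_i$, the weighted grounded Laplacian $K$ is defined by $(Kx)_i=\sum_jk_{ij}(x_i-x_j)$. Unit weights give the grounded Laplacian $L_g$. The smallest eigenvalue of a symmetric matrix is $\lambda_1$, and $d_{\max}^{\mathcal F}$ is the largest degree of a follower.

The symbol $\|\cdot\|$ denotes the Euclidean norm, the induced matrix norm, or the $L_2$ norm of a signal. The space $\mathcal H_\infty$ consists of the bounded analytic functions on the right half-plane, and $\jmath=\sqrt{-1}$.

## III. Problem Statement

The leaders hold a common reference, which we take to be zero. Each follower evolves as
$$\dot x_i(t)=u_i(t)+w_i(t), \tag{1}$$
where $w_i$ is a disturbance. The initial state is zero, as are all signals for $t<0$. Follower $i$ measures
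$$y_{ij}(t)=x_j(t-\tau)-x_i(t-\tau),\qquad j\in\mathcal N_i,$$
where $\tau>0$. The *gain* of a protocol is the least $\gamma$ such that $\|x\|\le\gamma\|w\|$ for all $w\in L_2$. For an LTI protocol it is the $\mathcal H_\infty$ norm of the transfer matrix $G$ from $w$ to $x$.

### A. Classes of Protocols

We study the infimum of the gain over four classes. In each class the design may depend on $\mathcal G$, $\mathcal S$ and $\tau$.

- **All protocols ($\gamma_{\rm all}$).** The input $u_i(t)$ is any deterministic function of $t$ and of the measurements $y_{jl}(t')$ with $t'\le t-\tau\operatorname{dist}(i,j)$. We require only that the inputs be locally integrable. This covers every exchange of messages that takes time $\tau$ per link.
- **LTI protocols without relaying ($\gamma_{\rm lti}$).** Here $u_i=\sum_{j\in\mathcal N_i}K_{ij}(s)y_{ij}$. Each $K_{ij}$ is proper, meaning analytic and bounded on some right half-plane.
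- **Directed weights ($\gamma_{\rm dir}$).** Here $u_i=\sum_jk_{ij}y_{ij}$, with $k_{ij}\ge0$ and $\sum_jk_{ij}\le\pi/(2\tau)$.
- **Symmetric weights ($\gamma_{\rm sym}$).** Here $u_i=\sum_jk_{ij}y_{ij}$, with $k_{ij}\ge0$ and $k_{ij}=k_{ji}$ between followers.

For symmetric weights, stability forces $\lambda_{\max}(K)<\pi/(2\tau)$ [1], [2], and hence forces the bound imposed on directed weights. Therefore
$$\gamma_{\rm all}\le\gamma_{\rm lti}\le\gamma_{\rm dir}\le\gamma_{\rm sym}.$$
The protocol of [1], multiplied by any positive constant, belongs to the last class. Its gain is at least $\frac{2\tau}{\pi}\lambda_{\max}(L_g)/\lambda_1(L_g)$.

### B. A Single Delayed Integrator

We will use the following classical facts. Part (b) is an instance of $\mathcal H_\infty$ optimization for delay systems [13].

**Lemma 1.** *Let $h>0$.*

*(a) If $0<g\le1/(2h)$, then $\Phi(s)=1/(s+ge^{-sh})$ has $\mathcal H_\infty$ norm $1/g$.*

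*(b) An agent (1) that knows its own state with delay $h$ can achieve gain at most $2h/\pi+\varepsilon$, for every $\varepsilon>0$.*

*Proof.* Suppose that $0<gh\le\pi/2$ and that $s=a+\jmath\omega$, with $a\ge0$, is a zero of $s+ge^{-sh}$. Then $|\omega|\le g$, so $a=-ge^{-ah}\cos\omega h\le0$. This forces $gh=\pi/2$ and $s=\pm\jmath g$, and these zeros are simple.

For (a), it follows that $\Phi$ is stable. Moreover $|\Phi(\jmath\omega)|^{-2}=g^2+\omega^2-2g\omega\sin\omega h\ge g^2$, with equality at $\omega=0$.

For (b), let $g=\pi/(2h)$ and
$$Q(s)=\frac{g-se^{-sh}}{g(s+ge^{-sh})},\qquad\text{so that}\qquad sQ-1=-\frac{e^{-sh}(s^2+g^2)}{g(s+ge^{-sh})}.$$
The zeros $\pm\jmath g$ cancel, so $Q\in\mathcal H_\infty$. Also $|Q(\jmath\omega)|=1/g$. The agent knows its past input, and thus knows $w_i$ with delay $h$. It can therefore apply $u_i=\frac{sQ-1}{1+\varepsilon s}w_i$, which gives $x_i=\frac{Q+\varepsilon}{1+\varepsilon s}w_i$. ∎

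## IV. On Growth and Congestion in Grounded Graphs

### A. The Growth Radius

**Definition 1.** The *growth radius* $\rho$ is the least integer $r\ge0$ such that $|B_r(X)|\ge4|X|$ for every $X\subseteq\mathcal F_r$.

The condition fails for $r=0$ and holds for $r=R$, so $1\le\rho\le R$. It is a finite, grounded version of the doubling condition in the theory of amenability. The use of Hall's theorem below also comes from that theory [14].

**Lemma 2.** *There are pairwise disjoint sets $A_i\subseteq B_\rho(\{i\})$, $i\in\mathcal F_\rho$, each consisting of four followers. These sets and $\rho$ can be computed in polynomial time. Moreover, $R\le\rho\lceil\log_4n\rceil$.*

*Proof.* Take four copies of each $i\in\mathcal F_r$ and join them to the nodes of $B_r(\{i\})$, all of which are followers. By Hall's theorem, a matching covers all copies exactly when the condition in Definition 1 holds. This proves the first two claims.

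For $k\ge1$ we have $B_\rho(\mathcal F_{k\rho})\subseteq\mathcal F_{(k-1)\rho}$. Hence $|\mathcal F_{k\rho}|\le4^{-k}|\mathcal F|$, which is less than one for $k=\lceil\log_4n\rceil$. ∎

### B. The Congestion Index

For a nonnegative vector $b$ on $\mathcal F$, let the $b$-length of a path be the sum of $b$ over its nodes. Let $\delta_b(i)$ be the least $b$-length of a path from $i$ to $\mathcal S$.

**Definition 2.** The *congestion index* is $\Gamma=\max\{\|\delta_b\|:b\ge0,\ \|b\|=1\}$.

For $j\in\mathcal N_i$ we have $\delta_b(i)-\delta_b(j)\le b_i$. Charging each edge to the endpoint with the larger value of $\delta_b$ gives, for symmetric weights,
$$\delta_b^TK\delta_b\le\sum_{i\in\mathcal F}b_i^2\sum_jk_{ij}. \tag{2}$$

**Proposition 1.** $\;1/\lambda_1(L_g)\le\Gamma^2\le d_{\max}^{\mathcal F}/\lambda_1(L_g)$.

*Proof.* The upper bound follows from (2). For the lower bound, let $f\ge0$ be a unit eigenvector for $\lambda_1(L_g)$, and put $b_i=\max_{j\in\mathcal N_i}(f_i-f_j)_+$. Then $f\le\delta_b$ and $\|b\|^2\le f^TL_gf=\lambda_1(L_g)$. ∎

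**Lemma 3.** *For every $\Gamma'>\Gamma$ there are numbers $P_{ij}\ge0$, with $\sum_{j\in\mathcal N_i}P_{ij}=1$ for each follower $i$, whose restriction $P$ to $\mathcal F\times\mathcal F$ is nilpotent and satisfies $\|(I-P)^{-1}\|\le\Gamma'$.*

*Proof.* Let $b$ maximize $\|\delta_b+\varepsilon\mathbf 1\|$ over nonnegative unit vectors, and call the maximum $\Gamma_\varepsilon$. Choose $\varepsilon>0$ so that $\Gamma_\varepsilon\le\Gamma'$, and put $a=(\delta_b+\varepsilon\mathbf 1)/\Gamma_\varepsilon>0$. By Cauchy–Schwarz, $b$ also maximizes $\langle a,\delta_c\rangle$ over nonnegative unit vectors $c$. Let $\kappa=\langle a,\delta_b\rangle\le\Gamma$.

Consider the fractional routings in which each follower $i$ sends an amount $a_i$ to $\mathcal S$ along simple paths. The load of a follower is the total amount on the paths that contain it. The load vectors form a polytope, on which the minimum of $\langle c,\cdot\rangle$ is $\langle a,\delta_c\rangle$ for each $c\ge0$. Its point $J$ of least norm therefore satisfies $\|J\|^2=\langle a,\delta_J\rangle\le\kappa\|J\|$. Thus
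$$\kappa=\langle a,\delta_b\rangle\le\langle b,J\rangle\le\|J\|\le\kappa .$$
It follows that $J=\kappa b$ and that a routing with load $J$ uses only $b$-shortest paths. Since $J\ge a$, we have $b>0$.

Let $P_{ij}$ be the fraction of the load at $i$ that continues to $j$. If $P_{ij}>0$, then $\delta_b(i)=b_i+\delta_b(j)$. Hence $P$ is nilpotent and $(I-P)\delta_b=b$. Conservation of flow gives $(I-P^T)J=a$. The nonnegative matrix $N=(I-P)^{-1}$ therefore satisfies $Nb\le\Gamma_\varepsilon a$ and $N^Ta=\kappa b$. The Schur test yields $\|N\|^2\le\Gamma_\varepsilon\kappa\le\Gamma'^2$. ∎

**Example 1.** In a complete 4-ary tree whose leaves are the leaders, $\rho=1$ while $R=\Theta(\log n)$. In a star with one leaf as its leader, $\rho\le2$ while $\Gamma\ge\sqrt{n-1}$, as is seen by taking $b$ to be the indicator of the hub.

## V. Application to Robustness under Time Delay

### A. The Limit for All Protocols

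A disturbance that moves a whole region rigidly cannot be detected until information arrives from the boundary of the region.

**Lemma 4.** *For every $r\ge0$ and every nonempty $X\subseteq\mathcal F_r$,*
$$\gamma_{\rm all}\ge\frac{2(r+1)\tau}{\pi}\sqrt{\frac{|X|}{|B_r(X)|}}.$$

*Proof.* Consider a protocol with finite gain. When $w=0$ it gives $x=0$, so a follower that has seen only zero measurements applies zero input.

Let $Y=B_r(X)\subseteq\mathcal F$ and $h=(r+1)\tau$. Apply $w_i(t)=\cos(\pi t/(2h))$ for $i\in Y$ and $0\le t\le h$, and no disturbance otherwise. Put $a_i=\operatorname{dist}(i,\mathcal V\setminus Y)$. We claim that, for each integer $k\ge1$,
$$a_i\ge k\quad\Longrightarrow\quad u_i=0\ \text{ on }[0,k\tau).$$

Assume the claim for all smaller positive integers, and let $a_i\ge k$. A measurement of the edge $\{j,l\}$, made by $j$ and available to $i$ before time $k\tau$, concerns the states before time $k'\tau$, where $k'=k-\operatorname{dist}(i,j)-1$. If $k'\le0$, the measurement is zero. Otherwise $a_j,a_l\ge k'\ge1$. Then $j$ and $l$ lie in $Y$ and apply no input before $k'\tau$, so their states agree and the measurement is again zero. This proves the claim.

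Every $i\in X$ has $a_i\ge r+1$, so $x_i(t)=\frac{2h}{\pi}\sin(\pi t/(2h))$ on $[0,h]$. Thus $\|x\|^2\ge(2h/\pi)^2|X|h/2$, while $\|w\|^2=|Y|h/2$. ∎

**Theorem 1.** *For every connected graph and every leader set,*
$$\frac{\tau\rho}{\pi}\le\gamma_{\rm all}\le\min\Big\{4\tau\rho,\ \frac{2\tau R}{\pi}\Big\}.$$

*Proof.* By the minimality of $\rho$, some $X\subseteq\mathcal F_{\rho-1}$ has $|B_{\rho-1}(X)|<4|X|$. Lemma 4 gives the lower bound.

Let $h=\rho\tau$ and $g=1/(2h)$. By adding measurements along a shortest path, follower $i$ knows $x_j(t-h)-x_i(t-h)$ at time $t$ for each node $j$ used below. With the sets of Lemma 2, let
$$u_i(t)=\frac g4\sum_{j\in A_i}\big(x_j(t-h)-x_i(t-h)\big),\qquad i\in\mathcal F_\rho .$$
Every other follower compares itself with a nearest leader and applies $u_i(t)=-gx_i(t-h)$.

Then $u(t)=-g(I-M)x(t-h)$, where $M_{ij}=1/4$ if $i\in\mathcal F_\rho$ and $j\in A_i$, and $M_{ij}=0$ otherwise. The sets $A_i$ are disjoint, so $\|M\|\le1/2$. With $\Phi$ as in Lemma 1(a),
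$$G=(I-ge^{-sh}\Phi M)^{-1}\Phi,\qquad \|G\|_\infty\le2/g=4\tau\rho .$$

Finally, each follower can learn its own state with delay $R\tau$ from a nearest leader. Lemma 1(b) then gives the second upper bound. ∎

**Remark 1.** The growth radius can serve as a centrality metric. Among leader sets of a given size, one that minimizes $\rho$ also minimizes $\gamma_{\rm all}$ up to a factor $4\pi$. By Example 1, the largest distance $R$ to a leader does not determine $\gamma_{\rm all}$ up to a constant.

### B. The Limits for Static Weights

**Theorem 2.** *For every connected graph and every leader set, the static classes of Section III-A satisfy*
$$\frac2\pi\tau\Gamma\le\gamma_{\rm dir}\le2\tau\Gamma,\qquad\frac2\pi\tau\Gamma^2\le\gamma_{\rm sym}\le16\tau\Gamma^2 .$$

*Proof.* A static protocol has $G=(sI+e^{-s\tau}K)^{-1}$. If its gain is finite, then $K$ is invertible and the gain is at least $\|K^{-1}\|$. Also $K^{-1}$ is entrywise nonnegative, since $K$ is diagonally dominant with nonpositive off-diagonal entries.

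Let $b$ attain the maximum in Definition 2. Then $K\delta_b\le\frac{\pi}{2\tau}b$, so $\delta_b\le\frac{\pi}{2\tau}K^{-1}b$. This proves the first lower bound. For symmetric weights, (2) gives $\lambda_1(K)\Gamma^2\le\pi/(2\tau)$, which proves the second.

For the directed upper bound, take $k_{ij}=gP_{ij}$, with $g=1/(2\tau)$ and $P$ from Lemma 3. With $h=\tau$ in Lemma 1(a), we have $G=\Phi\sum_{k\ge0}(ge^{-s\tau}\Phi P)^k$. Its entries are bounded in modulus by those of $2\tau(I-P)^{-1}$, so its gain is at most $2\tau\Gamma'$. Now let $\Gamma'\downarrow\Gamma$.

For the symmetric upper bound, we use a grounded form of the duality for fastest mixing Markov chains [15], [16]. Let $\lambda^*$ be the maximum of $\lambda_1(K)$ over symmetric weights with $\sum_jk_{ij}\le1$ at each follower. The minimax theorem, applied to the Gram matrix of vectors $z_i$, gives
$$\lambda^*=\min_z\max_k\sum_{\{i,j\}\in\mathcal E}k_{ij}\|z_i-z_j\|^2,$$
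where $z_i=0$ on $\mathcal S$ and $\sum_i\|z_i\|^2=1$. Fix a minimizing $z$. By linear programming duality there is $b\ge0$, zero on $\mathcal S$, with $\|b\|^2=\lambda^*$ and $\|z_i-z_j\|^2\le b_i^2+b_j^2$ on every edge. Summing along paths gives $\|z_i\|\le2\delta_b(i)$, and hence $1\le4\Gamma^2\lambda^*$.

Divide the optimal weights by $4\tau$. The eigenvalues of $K$ then lie in $[1/(16\tau\Gamma^2),\,1/(2\tau)]$, and Lemma 1(a) applies to each mode. ∎

**Remark 2.** In units of $\tau$, the best directed weights achieve the square root of the best symmetric gain, up to constants, on every graph. The star of Example 1 shows that they can still exceed $\gamma_{\rm all}$ by a factor of order $\sqrt n$.

## VI. Dynamic Protocols without Relaying

The protocols of Theorem 1 relay measurements over many links. We now show that local filters can replace the relaying at a polylogarithmic cost.

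**Theorem 3.** *There is an absolute constant $C$ such that, for every connected graph and every leader set, some internally stabilizing LTI protocol without relaying has gain at most $C\tau R\log^2n$. Consequently,*
$$\gamma_{\rm all}\le\gamma_{\rm lti}\le O(\log^3n)\,\gamma_{\rm all}.$$

The difficulty is that a disturbance near a leader is copied by every follower behind it. We treat two frequency bands differently. At high frequencies, followers attenuate the motion of the agents ahead of them. At low frequencies, each follower uses the agents behind it as a reference, in such a way that its own disturbance is replaced by an average of disturbances.

Throughout this section we rescale time so that $\tau=1$. This divides all gains by $\tau$.

### A. A Forest and Two Inequalities

Give each follower $i$ a parent $p(i)\in\mathcal N_i$ that is one step closer to $\mathcal S$. This defines a forest on $\mathcal F$, whose roots have leaders as parents. Each path from a root to a leaf has at most $R$ nodes. Write $i\preceq l$ if $i=l$ or $i$ is an ancestor of $l$ in this forest. Let $\mathcal D_i=\{l:i\preceq l\}$ and $n_i=|\mathcal D_i|$, and define
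$$\mu_i=\frac1{\text{number of leaves in }\mathcal D_i},\qquad\sigma_l=\sum_{i\preceq l}\mu_i .$$
Put $\theta_i=\ln(\sigma_i/\sigma_{p(i)})$, with $\theta_i=0$ at the roots, and let $m=\lceil\log_2n\rceil$. The numbers $\mu_i$ lie in $[1/n,1]$ and do not decrease towards the leaves. Therefore
$$\sigma_i\le R\mu_i,\qquad1-e^{-\theta_i}\le\frac{\mu_i}{\sigma_i},\qquad\sum_{i\preceq l}\theta_i\le\ln(nR)\le2m. \tag{3}$$

**Lemma 5.** *For a vector $f$ on $\mathcal F$, let*
$$f^*_l=\max_{i\preceq l}\frac1{n_i}\sum_{j\in\mathcal D_i}|f_j|,\qquad f^\circ_l=\frac1{\sigma_l}\sum_{i\preceq l}\mu_i|f_i|.$$
*Then $\|f^*\|\le2\|f\|$ and $\|f^\circ\|\le2\|f\|$.*

*Proof.* For each $k$, partition $\mathcal F$ into the subtrees rooted at depth $k$ and the single nodes of smaller depth. These partitions are successively finer. The first bound is then Doob's $L_2$ maximal inequality for the averages of $|f|$ over their cells.

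On each path $\Pi$ from a root to a leaf, the weighted Hardy inequality [17, Ch. IX] states that $\sum_{l\in\Pi}\mu_l(f_l^\circ)^2\le4\sum_{l\in\Pi}\mu_l|f_l|^2$. Node $l$ lies on exactly $1/\mu_l$ such paths, so summing over the paths gives the second bound. ∎

### B. The Filters

Let $\beta=6mR$. Put $c_k=2^{-k}/m$ for $1\le k\le m$ and $c_0=1-\sum_{k=1}^mc_k>0$. Define
$$\ell_a(s)=\frac{e^{-s}}{1+as},\qquad\psi(s)=\frac{4\beta s}{1+4\beta s},\qquad\Theta_0=\sum_{k=0}^mc_k\ell_{2^k},$$
$$\Theta=1-(1-\Theta_0)(1-\ell_\beta)^m,\qquad T_i=\Theta_0\Big(1-\frac{\theta_i}{2m}\psi\Big)^{8m},\qquad\eta_i=\frac{1-T_i}{s}.$$

**Lemma 6.** *The functions $(1+s)\eta_i$, $e^sT_i/\eta_i$ and $e^s\Theta/\eta_i$ belong to $\mathcal H_\infty$. At $s=\jmath\omega$ with $\omega>0$, the following hold.*

*(a) $|\Theta|^k\le e$ for $0\le k\le R$, and $|1-\Theta|\sum_{k=0}^{R-1}|\Theta|^k\le96em$.*

*(b) $|T_i|\le1$ and $|\eta_i|\le3+16\beta\theta_i$.*

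*(c) If $\omega\le1/(4\beta)$, then $|1-\Theta|\le1/n$.*

*(d) If $\omega\ge1/(4\beta)$, then $|T_i|\le e^{-\theta_i}$ and $|\eta_i|\le33\beta\mu_i/\sigma_i$.*

*Proof.* On the imaginary axis,
$$|\ell_a|=(1+a^2\omega^2)^{-1/2},\qquad|1-\ell_a|\le\min\{(1+a)\omega,\ 1+1/a\}.$$
Hence $|\Theta_0|\le1$, $|1-\Theta_0|\le3\omega$, and $|1-\ell_\beta|^k\le2$ for $0\le k\le m$. If $\omega\le1/(4\beta)$, then $|1-\ell_\beta|\le1/2$. Thus $|1-\Theta|\le3\omega2^{-m}\le1/n$, which is (c).

For (a), observe that
$$|\Theta-\Theta_0|=\Big|(1-\Theta_0)\,\ell_\beta\sum_{k=0}^{m-1}(1-\ell_\beta)^k\Big|\le3\omega\cdot\frac{2m}{\beta\omega}=\frac1R .$$
This gives $|\Theta|^k\le e$ for $k\le R$. Let $\xi=\min\{\omega,1\}$, so that $|1-\Theta|\le6\xi$. If $\xi\le2^{-m}$, the second expression in (a) is at most $6\xi eR\le6e$.

Otherwise, let $k_0\ge1$ be the least integer with $2^{k_0}\xi\ge1$. Then $k_0\le m$, $c_{k_0}\ge\xi/(2m)$ and $|\ell_{2^{k_0}}|\le3/4$. It follows that $|\Theta_0|\le1-\xi/(8m)$, and so $|\Theta|^k\le e^{1-k\xi/(8m)}$ for $k\le R$. These powers sum to at most $16em/\xi$, which proves (a).

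For (b) and (d), let $\varepsilon=\theta_i/(2m)\in[0,1]$ and $E=(1-\varepsilon\psi)^{8m}$. Since $\operatorname{Re}\psi=|\psi|^2$ on the axis,
$$|1-\varepsilon\psi|^2\le1-\varepsilon|\psi|^2 .$$
Thus $|E|\le1$ and $|1-E|\le8m\varepsilon|\psi|\le16\beta\theta_i\omega$. As $|\eta_i|\le3+|1-E|/\omega$, part (b) follows.

If $\omega\ge1/(4\beta)$, then $|\psi|^2\ge1/2$, so $|E|\le e^{-\theta_i}$. In this band we also have $|1-E|/\omega\le8\beta$. By (3),
$$|\eta_i|\le3+16\beta\min\{\theta_i,\tfrac12\}\le3+32\beta(1-e^{-\theta_i})\le33\beta\mu_i/\sigma_i .$$

It remains to prove the first assertion. On the closed right half-plane, $|E|\le1$ by the maximum principle, and $|\Theta_0|<1$ except at $s=0$. So $1-T_i$ vanishes only at $0$, where $\eta_i(0)=-T_i'(0)>0$. Also $T_i\to0$ at infinity. Hence $(1+s)\eta_i$ and its inverse belong to $\mathcal H_\infty$. So do $(1+s)e^sT_i$ and $(1+s)e^s\Theta$, the latter because $\Theta$ is a polynomial in the $\ell_a$ with no constant term. Taking quotients completes the proof. ∎

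### C. The Protocol and Its Gain

*Proof of Theorem 3.* Let $W_{ij}=n_j/n_i$ if $j$ is a child of $i$, and $W_{ij}=0$ otherwise. Then $\sum_jW_{ij}=1-1/n_i$ and $W^R=0$. The rows of $W$ have disjoint supports, so $\|W\|\le1$. Put $Z_i=1-\Theta+\Theta/n_i$, and use the protocol
$$u_i=\frac1{Z_i}\Big[\frac{T_i}{\eta_i}(x_{p(i)}-x_i)+\sum_jW_{ij}\frac{\Theta}{\eta_j}(x_j-x_i)\Big]. \tag{4}$$
By Lemma 6, the bracket is a combination of the measurements $y_{ij}=e^{-s}(x_j-x_i)$ with coefficients in $\mathcal H_\infty$. Since $Z_i\to1$ as $\operatorname{Re}s\to\infty$, the filter $1/Z_i$ is proper. Thus (4) is an LTI protocol without relaying.

*The closed loop.* Define $q_i=(x_i-T_ix_{p(i)})/\eta_i$. Using $s\eta_i=1-T_i$, we obtain, for $i$ and for each child $j$ of $i$,
$$q_i=sx_i-\frac{T_i}{\eta_i}(x_{p(i)}-x_i),\qquad q_j=sx_i+\frac{x_j-x_i}{\eta_j}.$$
Together with (4), these identities give
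$$q_i-\Theta\sum_jW_{ij}q_j=Z_i(sx_i-u_i)=Z_iw_i .$$
Let $Z=\operatorname{diag}(Z_i)$. Solving from the leaves for $q$, and from the roots for $x$, yields
$$q=\sum_{k=0}^{R-1}(\Theta W)^kZw,\qquad x_l=\sum_{i\preceq l}\Big(\prod_{i\prec j\preceq l}T_j\Big)\eta_iq_i. \tag{5}$$

These sums are finite, so $(1+s)GZ^{-1}$ and $(1+s)G$ belong to $\mathcal H_\infty$. A signal added to the measurements acts as a disturbance after passing through a stable filter and $Z^{-1}$. Hence the maps from $w$, and from such a signal, to $x$ and to $u=sx-w$ are all stable. The loop is therefore internally stable.

Now fix $s=\jmath\omega$ and regard $w$, $q$ and $x$ as complex vectors. By conjugate symmetry and continuity, it suffices to treat $\omega>0$. If $j$ lies $k$ levels below $i$ in its subtree, then $(W^k)_{ij}=n_j/n_i$. Writing $k(i,j)$ for this number of levels, (5) becomes
$$q_i=\frac1{n_i}\sum_{j\in\mathcal D_i}\Theta^{k(i,j)}\big[n_j(1-\Theta)+\Theta\big]w_j. \tag{6}$$

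*Low frequencies.* Let $\omega\le1/(4\beta)$. By (6) and Lemma 6(a),(c), we have $|q_i|\le2e\,w_l^*$ whenever $i\preceq l$. Lemma 6(b) and (3) then give
$$|x_l|\le2e\,w_l^*\sum_{i\preceq l}|\eta_i|\le2e(3R+32m\beta)\,w_l^* .$$
By Lemma 5, $\|x\|\le4e(3R+32m\beta)\|w\|$.

*High frequencies.* Let $\omega\ge1/(4\beta)$. By Lemma 6(d), the product in (5) has modulus at most $\sigma_i/\sigma_l$. Therefore $|x_l|\le33\beta q_l^\circ$, and Lemma 5 gives $\|x\|\le66\beta\|q\|$.

The first term in the bracket of (6) contributes the vector $(1-\Theta)\sum_{k<R}(\Theta W)^kw$. Its norm is at most $96em\|w\|$ by Lemma 6(a). The second term contributes at most $e\,w_i^*$ in coordinate $i$. Hence $\|q\|\le98em\|w\|$.

In both bands the gain is $O(m\beta)=O(R\log^2n)$. The comparison with $\gamma_{\rm all}$ follows from Lemma 2 and Theorem 1. ∎

### D. A Polylogarithmic Loss Is Necessary

The factor $\log^2n$ in Theorem 3 cannot be reduced by more than $O((\log\log n)^2)$. The proof uses Poisson integrals, as do the classical limitations on sensitivity and string stability [6], [7].

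**Theorem 4.** *Consider a star on $n$ nodes with one leaf as its leader, so that $R=2$ and $\gamma_{\rm all}\le4\tau/\pi$. There is an absolute constant $c>0$ such that, for all large $n$,*
$$\gamma_{\rm lti}\ge c\,\tau\Big(\frac{\ln n}{\ln\ln n}\Big)^2.$$

*Proof.* Label the hub $0$ and the follower leaves $1,\dots,N$, where $N=n-2$. Take an LTI protocol without relaying that has finite gain, and let $\gamma$ be the larger of its gain and $10$.

Leaf $l$ satisfies $(s+k_l)x_l=k_lx_0+w_l$, where $k_l=e^{-s}K_{l0}$. Considering the inputs $w_0$ and $w_l$ in turn gives
$$(s+k_l)G_{l0}=k_lG_{00},\qquad(s+k_l)(1-sG_{ll})=k_l(1-sG_{0l}).$$
Eliminating $k_l$ and continuing analytically to the right half-plane, we get
$$G_{00}(1-sG_{ll})=G_{l0}(1-sG_{0l}). \tag{7}$$

The functions
$$F_0=\frac{G_{00}}\gamma,\qquad F_l=\frac{1-sG_{ll}}{\sqrt2(1+\gamma s)}\quad(1\le l\le N)$$
have $\mathcal H_\infty$ norm at most one. By (7), $|F_0F_l|\le|G_{l0}|/\gamma$. Since $\sum_l|G_{l0}|^2\le\gamma^2$, the inequality of arithmetic and geometric means gives
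$$|F_0|\prod_{l=1}^N|F_l|^{1/N}\le N^{-1/2}. \tag{8}$$

Next we bound each function from below at one point. At $s_0=1/(2\gamma)$ we have $|F_l(s_0)|\ge1/(3\sqrt2)>e^{-2}$ for $l\ge1$.

The hub applies no input before time $1$. Therefore $G_{00}=(1-e^{-s})/s+e^{-s}Q$ for some $Q\in\mathcal H_\infty$ with $\|Q\|_\infty\le\gamma+1$. At $s_1=3\ln\gamma$ this gives
$$|G_{00}(s_1)|\ge\frac{1-\gamma^{-3}}{s_1}-\frac{\gamma+1}{\gamma^3}\ge\frac1{2s_1}.$$
Thus $|F_0(s_1)|\ge\gamma^{-3}=e^{-s_1}$.

For $a>0$ and a nonzero $F$ with $\|F\|_\infty\le1$, let
$$I_a(F)=\frac1\pi\int_{\mathbb R}\frac{a}{a^2+\omega^2}\ln\frac1{|F(\jmath\omega)|}\,d\omega .$$
The Poisson–Jensen inequality [18, Ch. II] states that $I_a(F)\le-\ln|F(a)|$. The integrand is nonnegative, so comparing kernels gives $I_a(F)\le\max\{a/a',a'/a\}\,I_{a'}(F)$. Thus, for $s_0\le a\le s_1$, inequality (8) yields
$$\tfrac12\ln N\le I_a(F_0)+\frac1N\sum_{l=1}^NI_a(F_l)\le\frac{s_1^2}{a}+4\gamma a .$$
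Taking $a=s_1/(2\sqrt\gamma)$ gives $\ln N\le24\sqrt\gamma\ln\gamma$. So either $\gamma\ge\ln^2N$ or $\gamma\ge(\ln N/(48\ln\ln N))^2$. For large $n$ both bounds exceed $10$, and $\gamma$ is then the gain of the protocol. ∎

## VII. Robustness in Random Regular Graphs

Random regular graphs were analyzed in [1] for the standard protocol. The results above determine how much other protocols can gain on these graphs.

**Theorem 5.** *Fix $d\ge3$. Let $\mathcal G$ be a uniformly random $d$-regular graph on $n$ nodes, with any leader set of size $1\le|\mathcal S|\le n^{o(1)}$. The estimates in Table I hold asymptotically almost surely, with constants that depend only on $d$.*

**Table I.** Optimal gain for each class of protocols.

| Class | Every connected graph | Random $d$-regular graph |
|---|---|---|
| Symmetric weights | $\Theta(\tau\Gamma^2)$ | $\Theta(\tau n/\lvert\mathcal S\rvert)$ |
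| Directed weights | $\Theta(\tau\Gamma)$ | $\Theta(\tau\sqrt{n/\lvert\mathcal S\rvert})$ |
| LTI without relaying | $\Omega(\tau\rho)$ and $O(\tau\rho\log^3n)$ | $O(\tau\log^3n)$ |
| All protocols | $\Theta(\tau\rho)$ | $(\frac2\pi+o(1))\,\tau\log_{d-1}n$ |

*Proof.* Asymptotically almost surely, the second smallest Laplacian eigenvalue satisfies $\lambda_2\ge d-2\sqrt{d-1}-o(1)$ [19], and the diameter is $(1+o(1))\log_{d-1}n$ [20].

A unit vector $f$ supported on $\mathcal F$ has $(\mathbf 1^Tf)^2\le n-|\mathcal S|$, so $\lambda_1(L_g)\ge\lambda_2|\mathcal S|/n$. Testing with the indicator of $\mathcal F$ gives $\lambda_1(L_g)\le d|\mathcal S|/(n-|\mathcal S|)$. Proposition 1 and Theorem 2 now give the first two rows.

The upper bounds in the last two rows follow from Theorems 1 and 3, since $R$ is at most the diameter. For the remaining lower bound, fix $\varepsilon\in(0,1)$ and let $r=\lfloor(1-\varepsilon)\log_{d-1}n\rfloor$. Then $|B_r(\mathcal S)|\le3|\mathcal S|(d-1)^r=o(n)$. Lemma 4 with $X=\mathcal F_r$ gives $\gamma_{\rm all}\ge(1-o(1))\,2(r+1)\tau/\pi$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

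## VIII. Summary and Conclusions

For single-integrator followers with noise-free relative measurements and a known delay per link, the best disturbance gain is the delay multiplied by the growth radius, up to absolute constants. On graphs of bounded degree, the smallest eigenvalue of the grounded Laplacian governs the two static classes considered here. Dynamic protocols can do much better: local LTI filters come within a polylogarithmic factor of the limit on every graph, and some such factor is unavoidable.

The worst-case value of that factor lies between $(\log n/\log\log n)^2$ and $\log^3n$, up to constants, and its exact order remains open. The filters in Theorem 3 are tuned to the exact delay and forest, and the constant in that theorem is large. Determining the corresponding limits under measurement noise or model uncertainty is a natural next problem.
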